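# Tight Welfare Lower Bounds for Deterministic Strategyproof Approval Budgeting with Almost Equal Costs and Many Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Participatory Budgeting with indivisible projects. Each of $n$ voters may approve any set of projects, and her utility is the amount spent on that set. When all costs are equal, knapsack voting is strategyproof and maximizes social welfare. We prove that an arbitrarily small perturbation of the costs rules out every constant approximation by deterministic strategyproof rules.

Suppose that the budget pays for $W$ projects of almost equal costs, that $W\le n^{1/13}$, and that the number of projects is unrestricted. Then the best worst-case ratio of a deterministic strategyproof rule is
$$\Theta\big(W(n^{1/(W+1)}-1)\big).$$
This is $\Omega(\log n)$ throughout the range. We also determine the leading constant, which is $1$, when $W\to\infty$, $W=n^{o(1)}$ and the perturbation tends to zero.

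The lower bound assumes neither anonymity, neutrality nor efficiency. Its proof builds profiles on which the rule must behave like an online algorithm that sees the projects by decreasing cost. This takes an enormous number of projects. For fixed $W$, a second proof gives the exponent $1/(W+1)$ with polynomially many projects.

## 1 Introduction

In Participatory Budgeting, the residents of a city vote on the projects that its budget will fund. One would like the voting rule to select projects with many supporters. One would also like it to be *strategyproof*, so that nobody gains by misreporting the projects she supports.

Knapsack voting meets both goals when projects can be partly funded or all have the same cost [6]. Cohen, Cordeiro, Dardilhac and Glaser [2] isolated a local condition, the Constrained Change Property (CCP), that guarantees strategyproofness in the equal-cost, or *unitary*, case. They also showed that welfare maximization is manipulable outside this case, and they listed approximation among their directions for future work.

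Actual projects are often indivisible, and their costs are rarely equal. It is natural to hope that this causes only a rounding error: when every project is small compared with the budget, some strategyproof rule should come close to the optimum. We show that this hope fails for deterministic rules with unrestricted approval ballots.

Our main contribution is a lower bound for all such rules (Theorem 3). Let $\varepsilon\in(0,1)$, let the budget be an integer $W$, and let $n\ge 250W^{12}$. There is an instance, with very many projects and all costs in $[1-\varepsilon,1]$, on which every deterministic strategyproof rule loses a factor of at least
$$(1-\varepsilon)\,W\left(\Big(\frac{n}{250\,W^{12}}\Big)^{1/(W+1)}-1\right)\ \ge\ (1-\varepsilon)\,\frac{W}{W+1}\,\ln\frac{n}{250\,W^{12}} .$$
On the profiles we construct, votes for cheaper projects can never reduce the number of more expensive projects that are funded. The rule must therefore commit its budget without using the cheaper votes.

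Two further results complete the picture. For fixed $W$, an elementary argument gives a lower bound of order $n^{1/(W+1)}$ for every list of $Wn^W$ distinct, almost equal costs (Theorem 2). A threshold rule adapted from online search shows that the main bound is tight up to a constant factor for $W\le n^{1/13}$ and $\varepsilon\le 1/2$ (Corollary 10).

Section 2 discusses earlier work and Section 3 gives the model. Section 4 summarizes the bounds and states the elementary one. Section 5 proves the main theorem, and Section 6 shows that it is tight. The proofs left out of these sections are in the appendix.

## 2 Related Work

Goel et al. [6] introduced knapsack voting and proved that it is strategyproof and welfare-maximizing for divisible projects. They observed that its integral version is manipulable. Rey, Endriss and de Haan [12] studied an approximate form of strategyproofness, which the greedy rule satisfies and the approval-maximizing rule does not. Cohen et al. [2] characterized strategyproofness within a class of linear score functions in the unitary case. These results concern particular rules or families of rules. See [13] for a survey.

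Impossibility theorems for general rules usually combine strategyproofness with another axiom. Peters [9] uses proportionality. Caragiannis et al. [1] use unanimity together with a strong group version of strategyproofness. Schmidt-Kraepelin, Suksompong and Utke [14] obtain a dictatorship theorem when ballots are fractional and outcomes are integral. We instead measure the loss of welfare, as in approximate mechanism design without money [10]. We know of no earlier unbounded lower bound for general deterministic rules when projects are small and their costs almost equal.

Our bounds have the form of competitive ratios for online search. This problem was solved for one item by El-Yaniv et al. [3] and for $k$ items by Lorenz, Panagiotou and Steger [8]. The geometric thresholds of Section 6 and the increasing sequence of Section 5.3 are adapted from that work. What is new is that strategyproofness forces this online behavior on a rule that sees all the ballots at once.

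We use the theorems of Ramsey [11] and of Hales and Jewett [7]. Lemma 4 combines them in a standard way, in the spirit of [5, 16]. The proof of Theorem 2 shrinks a winning coalition one voter at a time, an idea familiar from proofs of Arrow's theorem [15]. It does not use the Gibbard–Satterthwaite theorem [4], which needs a richer domain of preferences.

## 3 Preliminaries for budgeting problems

An *instance* consists of a set of voters $\mathcal V=[n]$, a finite set $\mathcal O$ of objects with costs $c(o)>0$, and a budget $W$. We write $c(X)=\sum_{o\in X}c(o)$. The instance is *$\varepsilon$-unitary*, for $\varepsilon\in(0,1)$, if $W$ is a positive integer and all costs lie in $[1-\varepsilon,1]$.

A *ballot* $b_v$ is any subset of $\mathcal O$. It may be empty, and it may cost more than $W$. A *rule* $f$ maps each profile $\mathbf B=(b_1,\dots,b_n)$ to a set of *funded* objects of cost at most $W$. Rules are deterministic unless stated otherwise, and they may depend on the instance in any way.

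A voter with sincere ballot $b$ has utility $c(b\cap X)$ for the outcome $X$. The *tally* $t(o)$ is the number of ballots that contain $o$, and the *welfare* of $X$ is $SW(X)=\sum_{o\in X}c(o)t(o)$.

**Definition.** A rule $f$ is *strategyproof* if
$$c\big(b\cap f(b;\mathbf B_{-v})\big)\ge c\big(b\cap f(b';\mathbf B_{-v})\big)$$
for all voters $v$, ballots $b,b'$ and ballots $\mathbf B_{-v}$ of the other voters. Its *ratio* is the least $\alpha\in[1,\infty]$ such that, on every profile, the optimal welfare is at most $\alpha\cdot SW(f(\mathbf B))$.

**Example.** A city has budget $2$. A library costs $1$ and has $5$ votes, a bike path costs $0.99$ and has $7$ votes, and a playground costs $0.98$ and has $6$ votes. The city funds the two most popular objects and breaks ties toward the more expensive one. A voter who wants the library and the playground gets $0.98$. If she withdraws her vote for the playground, she gets $1$. With equal costs she would gain nothing.

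We say that a voter *gets nothing* in a profile if no object of her ballot is funded.

**Lemma 1.** *Let $f$ be strategyproof.*

*(a) If some voters all replace their ballots by the same ballot $A$, the cost of the funded objects of $A$ does not decrease.*

*(b) If a voter with ballot $b$ gets nothing, then no other ballot of hers makes an object of $b$ funded.*

*Proof.* For (a), let the voters switch one at a time. At each step, a voter whose sincere ballot is $A$ could have reported the old ballot. Part (b) is immediate from the definition. ∎

## 4 Properties of votes with distinct costs

Table 1 compares the known and new bounds.

| Costs | Rules | Best worst-case ratio |
|---|---|---|
| equal | deterministic | $1$ [6] |
| $\varepsilon$-unitary, $W\ge2$ | randomized, strategyproof in expectation | at most $W/(W-1)$ |
| $\varepsilon$-unitary, $\varepsilon\le\frac12$, $W\le n^{1/13}$ | deterministic | $\Theta(W(n^{1/(W+1)}-1))$ (Corollary 10) |

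*Table 1: Welfare ratios of strategyproof rules with unrestricted approval ballots.*

The second row follows from the rule of [6]. Spend $W-1$ on the objects by decreasing tally, with a fixed tie break. Then fund the one fractional object with probability equal to its share. Adding an object to a ballot takes from the other objects at most what that object gains, and removing an object takes nothing from the others. So sincere voting is optimal in expectation.

The next result shows that deterministic rules fail for every long list of distinct, almost equal costs.

**Theorem 2.** *Consider an instance with integer budget $W\ge1$ and at least $Wn^W$ objects, whose costs are pairwise distinct and lie in $(\frac W{W+1},1]$. Every deterministic strategyproof rule for unrestricted approval ballots has ratio at least $\frac{W}{W+1}\,(n^{1/(W+1)}-1)$.*

The proof is in the appendix. Informally, it shows that a large group of voters can overrule a small group with more expensive objects only if the rule funds more objects for the large group. This can happen only $W$ times. The argument says nothing once $W\ge\log_2 n$, because one extra object might pay for overruling the small group completely. The next section excludes this possibility.

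## 5 The lower bound for small objects

**Theorem 3.** *Let $\varepsilon\in(0,1)$, and let $W\ge1$ and $n\ge250W^{12}$ be integers. There is an integer $m=m(n,W)$ with the following property. In the instance with $n$ voters, budget $W$ and objects $o_1,\dots,o_m$ of costs $c(o_j)=1-\varepsilon2^{-j}$, every deterministic strategyproof rule for unrestricted approval ballots has ratio at least $(1-\varepsilon)\rho$, where*
$$\rho=W\left(\Big(\frac n{250W^{12}}\Big)^{1/(W+1)}-1\right).$$

We may assume that $\rho\ge1$. For these costs, $|X|-1<c(X)\le|X|$ for every set $X$. So the feasible sets are those with at most $W$ objects. Since $2^{-j}>\sum_{j<h\le m}2^{-h}$, we also have:

- **(C1)** If $c(X)\ge c(X')$, then $|X|\ge|X'|$.
- **(C2)** If $c(X)\ge c(X')$ and some object of $X$ is cheaper than every object of $X'$, then $|X|>|X'|$.

The proof has three parts. First, we give the voters background ballots that hide certain changes of votes from the rule. Second, we show that one voter cannot take funded objects away from a group by voting for cheaper objects. Third, we let larger and larger groups vote for cheaper and cheaper objects.

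### 5.1 Background ballots

Let $\Delta=5W^4$. A *letter* is a set of at most $\Delta$ voters, and $\Sigma$ is the set of all letters. In the words below, each letter is either *marked* or *unmarked*.

**Lemma 4.** *For all positive integers $M$ and $C$ there is a length $\ell$ with the following property. Color the words of length $\ell$ with $C$ colors. Then one can choose nonempty sets of positions $G_1,\dots,G_M$, each entirely before the next, and fix unmarked letters at all other positions, so that the following holds. If each $G_g$ is filled with copies of one letter $z_g$, the color of the word depends only on the subsequence of marked letters of $(z_1,\dots,z_M)$.*

We call the sets $G_g$ *cells* and the words obtained in this way *cell words*.

Divide the objects into regions $\mathcal O_1,\dots,\mathcal O_{W+1}$, where every object of a region is more expensive than every object of the next. Their sizes are fixed below. Given a strategyproof rule $f$, we define a *background ballot* $a_v$ for each voter and *targets* $T_i(e)\subseteq\mathcal O_i$ for $0\le e\le\Delta$. We treat the regions in the order $i=1,\dots,W+1$.

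A *context* $\kappa$ for region $i$ consists of a set $U$ of voters and, for each $v\notin U$, a ballot on $\mathcal O\setminus\mathcal O_i$. On the cheaper regions this ballot is arbitrary. On each region $\mathcal O_h$ with $h<i$, it equals $a_v\cap\mathcal O_h$ or $(a_v\cap\mathcal O_h)\cup T_h(e)$ for some $e$.

List $\mathcal O_i$ by decreasing cost, so that a word assigns a letter to each of its objects. A word and a context define a profile:

- each voter of $U$ approves the marked objects and nothing else;
- each voter $v\notin U$ approves her ballot from the context, together with the objects of $\mathcal O_i$ whose letter contains $v$.

The *count* of the word in this context is the number of marked objects funded by $f$. Color each word by the list of its counts in all contexts.

If the cheaper regions contain $m'$ objects, there are at most $2^n(\Delta+2)^{nW}2^{nm'}$ contexts. This bound depends neither on $f$ nor on the sizes of $\mathcal O_1,\dots,\mathcal O_i$. We can therefore fix the sizes in advance, from the cheapest region to the most expensive, so that Lemma 4 applies to each region with $M=2W|\Sigma|$. This defines $m$.

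Apply Lemma 4 to region $i$. Fill its cells with an enumeration of $\Sigma$ repeated $2W$ times, and call the result the *background word*. Let $a_v\cap\mathcal O_i$ be the set of objects whose background letter contains $v$. Let $T_i(e)$ be the union of the cells whose background letter has size at most $e$.

Every object lies in at most $\Delta$ background ballots, and every target has at least $2W$ objects. Moreover, each half of the list of cells contains every sequence of at most $W$ letters as a subsequence.

Fix a region and a context $\kappa$. The count of a cell word depends only on its sequence of marked letters. For $\mathcal E\subseteq\Sigma$, let $R(\mathcal E;\kappa)$ be the largest count of a sequence of at most $W$ letters from $\mathcal E$. We write $R(e;\kappa)$ when $\mathcal E$ consists of all letters of size at most $e$. This is an integer in $[0,W]$, nondecreasing in $e$.

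**Lemma 5.** *Consider any cell word in the context $\kappa$.*

*(a) At most $R(\mathcal E;\kappa)$ funded objects lie in marked cells with letters in $\mathcal E$.*

*(b) If the marked letters contain every sequence of at most $W$ letters from $\mathcal E$ as a subsequence, the count is at least $R(\mathcal E;\kappa)$.*

*Proof.* (a) At most $W$ cells contain the objects in question. Let $U$ switch to the union of these cells. By Lemma 1(a) and (C1), the new count is at least the number of these objects. It is at most $R(\mathcal E;\kappa)$ by definition.

(b) Unmark all cells except those of a subsequence attaining $R(\mathcal E;\kappa)$. Then let $U$ switch back, and apply Lemma 1(a) and (C1). ∎

The *standard profile* for $(\kappa,e)$ is given by the background word with $T_i(e)$ marked. By Lemma 5, its count is exactly $R(e;\kappa)$.

### 5.2 Votes for cheaper objects

The next proposition is the core of the proof. It is the only place where (C2) is used.

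**Proposition 6.** *Let $\kappa$ and $\kappa'$ be contexts for region $i$ that differ only in that one voter $v\notin U$ approves additional objects of cheaper regions in $\kappa'$. Let $e<\Delta$, and suppose that*

1. *$R(e+1;\kappa)=R(e;\kappa)$, and*
2. *$v$ gets nothing in the standard profile for $(\kappa,e)$.*

*Then $R(e;\kappa')\ge R(e;\kappa)$.*

*Proof.* Let $r=R(e;\kappa)$, and let $b$ be the ballot of $v$ in the standard profile for $(\kappa,e)$. Throughout, the voters outside $U\cup\{v\}$ keep their ballots from this profile. Write $T_i(e)=H\cup I$, where $H$ lies in the first half of the cells and $I$ in the second. Every object of $I$ is cheaper than every object of $H$.

We first prove the following claim.

> $(*)$ If $U$ approves $H\cup I$, then no ballot of $v$ makes an object of $b\cup I$ funded.

Let $v$ report $b\cup I$. This adds $v$ to the letters of the cells of $I$, so the profile still comes from a cell word in the context $\kappa$. If $U$ approves only $H$, then at least $r$ objects of $H$ are funded, by Lemma 5(b).

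Now let $U$ switch to $H\cup I$. By Lemma 1(a), the funded part of $H\cup I$ costs at least as much as those $r$ objects of $H$. By Lemma 5(a), it has at most $R(e+1;\kappa)=r$ objects. So by (C2) it contains no object of $I$. No object of $b$ is funded either, by hypothesis 2 and Lemma 1(b). Hence $v$ gets nothing with the ballot $b\cup I$, and Lemma 1(b) gives $(*)$.

Next, let $v$ add her new objects one at a time. This gives ballots $b=b_0\subset b_1\subset\dots\subset b_p$ and contexts $\kappa=\kappa_0,\dots,\kappa_p=\kappa'$. Let $\mathcal E$ be the set of letters of size at most $e$ that do not contain $v$. We show by induction on $j$ that
$$R(\mathcal E;\kappa_j)\ge r .$$
For $j=0$, the standard profile funds $r$ marked objects and $v$ approves none of them, so Lemma 5(a) applies.

Let $j\ge1$ and $b_j=b_{j-1}\cup\{o\}$. The set $J=I\setminus b$ is the union of the cells of the second half whose background letters are in $\mathcal E$. Let $U$ approve $J$. Denote by $X$ the outcome when $v$ reports $b_{j-1}$, and by $X'$ the outcome when she reports $b_j\cup J$. The induction hypothesis and Lemma 5(b) give $|X\cap J|\ge r$. Strategyproofness gives
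$$c(X\cap b_{j-1})\ge c(X'\cap b_{j-1}),\qquad c\big(X'\cap(b_j\cup J)\big)\ge c\big(X\cap(b_j\cup J)\big).$$
The sets $b_{j-1}$, $\{o\}$ and $J$ are disjoint, so
$$c\big(X'\cap(J\cup\{o\})\big)\ge c(X\cap J).$$
The object $o$ is cheaper than every object of $J$. Hence $|X'\cap J|\ge r$, by (C1) if $o\notin X'$ and by (C2) if $o\in X'$.

Keep the ballot $b_j\cup J$ for $v$, and let $U$ switch to $H\cup I$. By Lemma 1(a) and (C1), at least $r$ objects of $H\cup I$ are funded. By $(*)$ they all lie in $H\setminus b$, that is, in marked cells with letters in $\mathcal E$. This profile comes from a cell word in the context $\kappa_j$, so Lemma 5(a) completes the induction.

Finally, $R(e;\kappa')\ge R(\mathcal E;\kappa')\ge r$. ∎

### 5.3 A growing sequence of groups

Put $N_0=0$ and, for $1\le l\le W+1$,
$$n_l=\Big\lceil\frac\rho W\,(W\Delta+N_{l-1})\Big\rceil,\qquad N_l=N_{l-1}+n_l .$$
The sizes $n_l$ are nondecreasing. The quantity $W\Delta+N_l+W/\rho$ grows by a factor of at most $1+\rho/W$ at each step. Since $\rho\ge1$, the total $N=N_{W+1}$ satisfies
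$$N\le 6W^5\Big(1+\frac\rho W\Big)^{W+1}=\frac{6n}{250W^7}\le\frac n{41W^7}.\tag{1}$$

Choose a uniformly random sequence of distinct voters $v_1,\dots,v_N$, and let $U_l=\{v_s:N_{l-1}<s\le N_l\}$. Independently, choose $e_1,\dots,e_{W+1}$ independently and uniformly from $\{W,2W,\dots,4W^4\}$. Write $T_l=T_l(e_l)$.

Let $P(s)$ be the profile in which all voters approve their background ballots and each of $v_1,\dots,v_s$ also approves the target $T_l$ of her group $U_l$. For $s\ge N_i$, let $\kappa_i(s)$ be the context for region $i$ given by $U=U_i$ and by the ballots of $P(s)$ outside $\mathcal O_i$. Write $R_i(e,s)=R(e;\kappa_i(s))$.

For $v_s\in U_i$ and $l\ge i$, we need one more profile, $Q(l,s)$. It is obtained from $P(N_l)$ by giving $v_s$ only her background ballot, and giving each later member of $U_i$ only the ballot $T_i$.

**Lemma 7.** *With positive probability, all of the following hold.*

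*(A) $R_i(e_i-W,N_l)=R_i(e_i,N_l)$ whenever $1\le i\le l\le W$.*

*(B) The voter $v_{s+1}$ gets nothing in the standard profile for $(\kappa_i(s),e)$ whenever $i\le W$, $N_i\le s<N$ and $e_i-W\le e\le e_i$.*

*(C) The voter $v_s$ gets nothing in $Q(l,s)$ whenever this profile is defined.*

*Proof.* The context $\kappa_i(N_l)$ does not depend on $e_i$. The function $R_i(\cdot,N_l)$ is nondecreasing with values in $\{0,\dots,W\}$. So at most $W$ of the $4W^3$ values of $e_i$ violate a given equality in (A). There are at most $W^2$ equalities, so (A) fails with probability at most $1/4$.

Consider one condition in (B), indexed by $i$, $s$ and the difference $e_i-e$. Its profile is determined by $e_1,\dots,e_{W+1}$ and $v_1,\dots,v_s$. Given these, $v_{s+1}$ is uniform among at least $n-N$ voters, all of whom cast their background ballots. At most $W$ objects are funded, and each lies in at most $\Delta$ background ballots. So the condition fails with probability at most $W\Delta/(n-N)$.

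The same bound holds for one condition in (C). Indeed, $Q(l,s)$ is determined by $e_1,\dots,e_{W+1}$ and the voters $v_{s'}$ with $s'\ne s$. Given these, $v_s$ is uniform among the remaining voters, all of whom cast their background ballots.

There are at most $NW(W+1)$ conditions in (B) and at most $N(W+1)$ in (C). By (1), the probability that one of them fails is at most
$$N(W+1)^2\,\frac{W\Delta}{n-N}\le\frac{20W^7N}{n-N}\le\frac12 .\qquad∎$$

Fix a choice that satisfies Lemma 7. For $i\le l$, let $y_{i,l}$ be the number of objects of $T_i$ funded in $P(N_l)$. The next proposition says that the rule behaves like an online algorithm along these profiles.

**Proposition 8.** *For $1\le i\le l\le W$, we have $y_{i,l}\le y_{i,l+1}$.*

*Proof.* We first show that
$$y_{i,l}=R_i(e_i,N_l)\qquad(1\le i\le l\le W+1).\tag{2}$$
The right side is the count of the standard profile for $(\kappa_i(N_l),e_i)$. We reach $P(N_l)$ from that profile by letting the members of $U_i$ add their background ballots one at a time, in order.

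When $v=v_s$ moves from $T_i$ to $T_i\cup a_v$, the other voters vote as in $Q(l,s)$. By (C) and Lemma 1(b), neither of her two ballots makes an object of $a_v$ funded. On these two outcomes, both ballots therefore have the utility function $X\mapsto c(X\cap T_i)$. Strategyproofness in both directions shows that this value does not change. By (C1), the number of funded objects of $T_i$ does not change either. This proves (2).

Now put $y=y_{i,l}$. We show that for each $s$ with $N_l\le s\le N_{l+1}$ there is a $d\in\{0,\dots,W\}$ such that
$$R_i(e_i-W+d,\,s)\ge y+d.\tag{3}$$
For $s=N_l$, take $d=0$ and use (2) and (A).

Suppose that (3) holds for some $s<N_{l+1}$. Take the largest valid $d$, and let $e=e_i-W+d$, so that $e\le e_i<\Delta$. Then $R_i(e+1,s)=R_i(e,s)$. If $d<W$, this follows from the maximality of $d$. If $d=W$, then $R_i(e,s)$ already equals its largest possible value $W$.

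The context $\kappa_i(s+1)$ arises from $\kappa_i(s)$ when $v_{s+1}$ adds $T_{l+1}$, which lies in a cheaper region. By (B), Proposition 6 applies, and it gives $R_i(e,s+1)\ge R_i(e,s)$. So (3) holds for $s+1$.

Taking $s=N_{l+1}$ in (3) gives $y_{i,l+1}=R_i(e_i,N_{l+1})\ge y$. ∎

*Proof of Theorem 3.* Let $y_i=y_{i,W+1}$. These numbers count disjoint parts of one outcome, so $y_1+\dots+y_{W+1}\le W$. Let $l$ be the least index with $y_1+\dots+y_l<l$. Then $y_1+\dots+y_h\ge h$ for all $h<l$, and $y_1+\dots+y_l=l-1$.

List the $l-1$ objects counted by this last sum in the order of their regions. The $h$-th one lies in a region of index at most $h$. Since the sizes $n_i$ are nondecreasing,
$$\sum_{i\le l}y_in_i\le n_1+\dots+n_{l-1}=N_{l-1}.$$

Consider the profile $P(N_l)$. An object of $T_i$ with $i\le l$ has tally at most $n_i+\Delta$, and every other object has tally at most $\Delta$. By Proposition 8, the welfare of the rule is at most
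$$W\Delta+\sum_{i\le l}y_{i,l}\,n_i\le W\Delta+N_{l-1}.$$
Funding $W$ objects of $T_l$ gives welfare at least
$$(1-\varepsilon)Wn_l\ge(1-\varepsilon)\rho\,(W\Delta+N_{l-1}).$$
Hence the ratio is at least $(1-\varepsilon)\rho$. ∎

## 6 Threshold Voting

We now check that Theorem 3 is tight. Consider an $\varepsilon$-unitary instance, and put
$$q=(Wn)^{1/(W+1)},\qquad \theta_i=q^i/W\quad(1\le i\le W+1),$$
so that $\theta_{W+1}=n$. Fix an order of the objects by nonincreasing cost. An object $o$ is *unopposed* if every voter who approves a later object also approves $o$.

**Definition (Threshold voting).** An object with no votes has *level* $0$. The level of any other object $o$ is the largest $i\le W$ with $t(o)\ge\theta_i$. If there is no such $i$, its level is $1$ when it is unopposed and $0$ otherwise. The rule scans the objects in order. It funds an object when the number of objects already funded is less than its level.

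**Proposition 9.** *On every $\varepsilon$-unitary instance, threshold voting is strategyproof and has ratio at most*
$$\frac{(W+1)(q-1)+2}{1-\varepsilon}.$$

The proof, given in the appendix, uses a one-sided form of CCP: an object whose level rises can eject only one object, and never a more expensive one.

Let $\alpha(n,W,\varepsilon)$ be the supremum, over all $\varepsilon$-unitary instances with $n$ voters and budget $W$, of the best ratio of a deterministic strategyproof rule for unrestricted approval ballots. The number of objects is not restricted. Put $\Phi=W(n^{1/(W+1)}-1)$, and note that $\Phi\ge\frac12\ln n$.

**Corollary 10.** *As $n\to\infty$, the following hold.*

*(a) Uniformly for $0<\varepsilon\le\frac12$ and $1\le W\le n^{1/13}$, we have $\alpha(n,W,\varepsilon)=\Theta(\Phi)$.*

*(b) If $\varepsilon\to0$, $W\to\infty$ and $W=n^{o(1)}$, then $\alpha(n,W,\varepsilon)=(1+o(1))\,\Phi$. If also $W/\ln n\to\infty$, then $\alpha(n,W,\varepsilon)=(1+o(1))\ln n$.*

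## 7 Conclusion and perspectives

For deterministic rules with unrestricted approval ballots, the compatibility of strategyproofness and optimal welfare in the unitary case does not survive a perturbation of the costs. In a large electorate with many objects, the best ratio jumps from $1$ to at least order $\log n$, even when each object takes a small part of the budget. The lower bound also applies to every wider class of instances that contains the one in Theorem 3, such as all instances whose objects cost at most a $1/W$ fraction of the budget.

Several questions remain open. Our proofs use ballots that exceed the budget, so they do not cover elections that require every ballot to be feasible. Theorem 3 needs many more voters than funded objects, and its number of objects comes from Ramsey-type bounds. It would be useful to know the best ratio as a function of the number of objects, or of the number of distinct costs. Finally, the lottery of Section 4 is strategyproof only in expectation, and we do not know the best ratio of a lottery over deterministic strategyproof rules.

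## A Appendix: omitted proofs

### A.1 Proofs of Section 4

*Proof of Theorem 2.* For these costs, the feasible sets are those with at most $W$ objects. For $K\le W$, any $K$ objects cost more than any $K-1$ objects.

Let $f$ be strategyproof with finite ratio $\alpha$. Put $\beta=\alpha(W+1)/W$, $g_0=\beta$ and $g_K=\beta(g_{K-1}+1)$.

**Claim.** *Let $0\le K\le W$, let $F$ be a set of voters, and let $I$ be a set of at least $Wn^K$ objects. Fix pairwise disjoint ballots, all disjoint from $I$, for the voters outside $F$. Suppose that at most $K$ objects of $I$ are funded whenever the ballots of $F$ are subsets of $I$. Then $|F|\le g_K$.*

The case $K=W$, $F=\mathcal V$, $I=\mathcal O$ gives $n\le\beta+\dots+\beta^{W+1}\le(\beta+1)^{W+1}$, which is the theorem. We prove the claim by induction on $K$.

For $K=0$, let all voters of $F$ approve $I$. The rule has welfare at most $W$, while the optimum is at least $|F|W^2/(W+1)$. So $|F|\le\beta$.

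Let $K\ge1$, and suppose that $|F|>g_K$. Choose $U\subset F$ of size $u=\lfloor g_{K-1}\rfloor+1$, so that $u>g_{K-1}$ and $|F|>\beta u$. Write $F\setminus U=\{v_1,\dots,v_r\}$, where $1\le r\le n-1$. Choose blocks $I_1,\dots,I_{r+1}\subseteq I$ of $Wn^{K-1}$ objects each, every object of a block being cheaper than every object of the next.

At *stage* $s\in\{0,\dots,r\}$, each voter $v_h$ with $h\le s$ approves $I_h$. Let $V_s=\{v_{s+1},\dots,v_r\}$. Denote by $[s;A,A']$ the profile of stage $s$ in which $U$ approves $A$ and $V_s$ approves $A'$.

Since $|U\cup V_s|>g_{K-1}$, the induction hypothesis shows that these voters can make some set $L_s\subseteq I_{s+1}$ of $K$ objects funded at stage $s$. By Lemma 1(a), all of $L_s$ is funded in $[s;L_s,L_s]$. Put $H=L_r$.

We use the following observation for profiles in which the ballots of $F$ are subsets of $I$.

> $(\dagger)$ Let $S\subseteq I$ have $K$ objects, and let $Y\subseteq I$ consist of objects cheaper than all those of $S$. If all of $S$ is funded and some voters of $F$ switch to $S\cup Y$, then all of $S$ stays funded.

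Indeed, $S$ is the unique most expensive subset of $S\cup Y$ with at most $K$ objects, so Lemma 1(a) applies. In particular, whether all of $H$ is funded in $[s;H\cup Y,A']$ does not depend on the set $Y$ of cheaper objects. We say that $H$ *fails* if it is not entirely funded.

We show by induction that $H$ fails in $[s;H,I_{s+1}]$ for $0\le s\le r-1$. This gives a contradiction at $s=r-1$, since that profile is $[r;H,H]$.

For $s=0$, suppose that $H$ does not fail. By $(\dagger)$, it is funded in $[0;H\cup I_1,I_1]$, and then no other object of $I$ is funded. The welfare is at most $Wu$, while the optimum is at least $|F|W^2/(W+1)$. This contradicts $|F|>\beta u$.

Let $1\le s\le r-1$. The inductive step has four parts.

1. The profile $[s-1;I_s,I_s]$ funds $K$ objects of $I_s$, by Lemma 1(a) and the choice of $L_{s-1}$. So $[s-1;H\cup I_s,I_s]$ funds $K$ objects of $H\cup I_s$. By induction and $(\dagger)$, $H$ fails there, so an object of $I_s$ is funded. This profile is also $[s;H\cup I_s,I_s]$.

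2. Let $V_s$ switch to $I_s\cup L_s$. Some object of this set is funded, so $H$ still fails. By $(\dagger)$, it also fails in $[s;H\cup L_s,I_s\cup L_s]$.

3. By $(\dagger)$, all of $L_s$ is funded in $[s;L_s,I_s\cup L_s]$. So $[s;H\cup L_s,I_s\cup L_s]$ funds $K$ objects of $H\cup L_s$. Since $H$ fails there, one of them is in $L_s$.

4. Let $V_s$ switch to $I_{s+1}\supseteq L_s$. Some object of $I_{s+1}$ is funded, so $H$ fails. By $(\dagger)$, it fails in $[s;H,I_{s+1}]$. ∎

### A.2 Proofs of Section 5

A *variable word* $x$ is a word over $\Sigma\cup\{\ast\}$ that contains $\ast$. We write $x(z)$ for the word obtained by replacing each $\ast$ by $z$. We use two classical results.

**Hales–Jewett theorem [7].** *For every finite $\Sigma$ and every $C$, there is a length $\ell$ such that every $C$-coloring of $\Sigma^\ell$ is constant on $\{x(\sigma):\sigma\in\Sigma\}$ for some variable word $x$.*

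**Ramsey's theorem [11].** *For all $s,M,C$, there is an $M'$ such that every $C$-coloring of the $s$-subsets of $[M']$ is constant on the $s$-subsets of some set of size $M$.*

*Proof of Lemma 4.* By repeated use of Ramsey's theorem, choose $M'$ with the following property. If, for each $s\le M$, the $s$-subsets of $[M']$ are colored with $C^{|\Sigma|^s}$ colors, then some set of size $M$ is homogeneous for all these colorings.

Define $\ell_1,\dots,\ell_{M'}$ in this order. Let $\ell_g$ be a Hales–Jewett length for $\Sigma$ with $C^{D_g}$ colors, where
$$D_g=(2|\Sigma|)^{\ell_1+\dots+\ell_{g-1}+M'-g}.$$
Let $\ell=\ell_1+\dots+\ell_{M'}$, and let $\chi$ be a $C$-coloring of the words of length $\ell$.

We choose variable words $x_g$ of length $\ell_g$, with unmarked constant letters, in the order $g=M',\dots,1$. Color each unmarked word $w\in\Sigma^{\ell_g}$ by the function
$$(p,z_{g+1},\dots,z_{M'})\longmapsto\chi\big(p\;w\;x_{g+1}(z_{g+1})\cdots x_{M'}(z_{M'})\big).$$
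Here $p$ is any word of length $\ell_1+\dots+\ell_{g-1}$, and all letters of the argument may be marked or unmarked. There are at most $C^{D_g}$ such functions. So there is a variable word $x_g$ for which all the words $x_g(\sigma)$ with $\sigma$ unmarked have the same color.

It follows that $\chi(x_1(z_1)\cdots x_{M'}(z_{M'}))$ does not change when one unmarked $z_g$ is replaced by another unmarked letter. Hence it depends only on the indices and the values of the marked letters $z_g$.

Color each set of $s\le M$ indices by the function that sends $s$ marked letters, placed at these indices in order, to this value of $\chi$. Take a homogeneous set of $M$ indices. The variable positions of the corresponding words $x_g$ are the cells. Fill the variables of the other words with any fixed unmarked letter. ∎

### A.3 Proofs of Section 6

*Proof of Proposition 9.* The rule funds at most $W$ objects, so its outcome is feasible.

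*Effect of one level.* Suppose that the level of one object $o$ rises while the other levels stay fixed. Either the outcome does not change, or $o$ is added and at most one later object is removed. Indeed, if $o$ becomes funded, the new scan has funded one more object than the old scan. While this gap lasts, every object funded by the new scan is also funded by the old one. As soon as the old scan alone funds an object, the gap closes and the two scans agree from then on.

*Strategyproofness.* Let a voter have sincere ballot $b$. Pass from the levels under a false ballot to the levels under $b$, one object $o$ at a time.

- If $o\in b$, its tally does not decrease, and it stays unopposed if it was. So its level does not decrease. If the outcome changes, the voter gains $c(o)$ and loses at most $c(o)$.
- If $o\notin b$ and $b$ contains a later object, then the tally of $o$ does not increase, and $o$ is not unopposed under $b$. So its level does not increase, and only $o$ can leave the outcome.
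- If $o\notin b$ and $b$ contains no later object, the level of $o$ has no effect on the objects of $b$.

No step lowers her utility, so the rule is strategyproof.

*Ratio.* We may assume that some object has a vote. The last such object is unopposed, so the outcome $X$ has $i\ge1$ objects. Let $\tau\ge1$ be the sum of their tallies. We claim that every unfunded object has tally at most $(q-1+\theta_1)\tau$.

Suppose first that some funded object has tally below $\theta_1$. It is then unopposed and has level $1$, so it is the first funded object. All earlier objects have level $0$, and no later object has a larger tally than it has. So all tallies are below $\theta_1$, and the claim holds.

Otherwise, the $h$-th funded object has tally at least $\theta_h$ for each $h\le i$. Every unfunded object has tally at most $\theta_{i+1}$. For $i<W$ this holds because the object was rejected, and for $i=W$ it holds because $\theta_{W+1}=n$. The claim follows from
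$$\theta_{i+1}=\theta_1+(q-1)\sum_{h\le i}\theta_h\le(q-1+\theta_1)\tau .$$

The optimal welfare is therefore at most
$$SW(X)+W(q-1+\theta_1)\tau=SW(X)+\big((W+1)(q-1)+1\big)\tau .$$
Since $SW(X)\ge(1-\varepsilon)\tau$, the bound follows. ∎

*Proof of Corollary 10.* Put
$$x=\frac{\ln n}{W+1},\qquad\delta=\frac{\ln(250W^{12})}{W+1},\qquad\delta'=\frac{\ln W}{W+1},$$
so that $\Phi=W(\exp(x)-1)$. In both parts of the corollary, $\delta<x$ for large $n$. The function $z\mapsto(1-\exp(-z))/z$ is decreasing for $z>0$. Hence Theorem 3 and Proposition 9 give
$$(1-\varepsilon)\Big(1-\frac\delta x\Big)\exp(-\delta)\,\Phi\ \le\ \alpha(n,W,\varepsilon)\ \le\ \frac1{1-\varepsilon}\left(\frac{W+1}W\Big(1+\frac{\delta'}x\Big)\exp(\delta')\,\Phi+2\right).$$

The numbers $\delta$ and $\delta'$ are bounded by an absolute constant, and $\Phi\to\infty$. If $W\le n^{1/13}$, then $\delta/x\le 12/13+o(1)$ and $\delta'/x\le1/13$. This proves (a).

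Under the hypotheses of (b), the numbers $\delta$, $\delta'$, $\delta/x$ and $\delta'/x$ all tend to $0$, so both bounds are $(1+o(1))\Phi$. If also $W/\ln n\to\infty$, then $x\to0$ and $\Phi=(1+o(1))\ln n$. ∎
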